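\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cr}{\mathrm{C}_r}

\begin{document}
\title{Optimal stopping of oscillating Brownian motion:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Mordecki and Salminen on optimal stopping with reward $((1+x)^+)^2$ and discount rate $r>0$, for the driftless diffusion with volatility $\sigma_1>0$ below the origin and $\sigma_2>0$ above it. If $2\sigma_1^2<\sigma_2^2$, there is $r_0\in(2\sigma_1^2,\sigma_2^2)$ such that the continuation region has two components for $r_0\le r<\sigma_2^2$ and is a half-line for all other $r$. The proof rests on It\^o's formula, one Wronskian identity and the intermediate value theorem. It also yields the value function and an equation for $r_0$.
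\end{abstract}

\noindent{\bf AMS Subject Classification:} 60G40, 60J60, 60J65\\

\noindent{\bf Keywords:} disconnected continuation region, harmonic majorant, discontinuous volatility.

\section{Introduction}

A single irregular point of a diffusion can change the solution of an optimal stopping problem qualitatively. A sticky point may destroy smooth fit (Crocce and Mordecki \cite{CM14}, Salminen and Ta \cite{ST}). A skew point may split the continuation region, even for the reward $(1+x)^+$ (Alvarez and Salminen \cite{AS}), and so may a jump of the drift (Mordecki and Salminen \cite{MSdrift}). General methods for such problems include the integral representation of excessive functions (Salminen \cite{Salminen}), concave majorants (Dayanik and Karatzas \cite{DK}), variational inequalities (Lamberton and Zervos \cite{LZ}) and the algorithm of Crocce and Mordecki \cite{CM19}.

This paper concerns the oscillating Brownian motion (OBM) of Keilson and Wellner \cite{KW}, whose volatility jumps from $\sigma_1$ to $\sigma_2$ at the origin. For the reward $((1+x)^+)^2$ and $2\sigma_1^2<\sigma_2^2$, Mordecki and Salminen \cite[Theorem 2]{MS} showed that the continuation region has a bounded component, called a bubble, exactly when the discount rate belongs to an interval $[r_0,\sigma_2^2)$.\footnote{Numbering and comparisons refer to the arXiv versions of \cite{MS} (March 2019) and \cite{MSdrift} (November 2018).} They treat the one-sided cases by the representation theory of excessive functions. They obtain the bubble by contradiction, from the smooth fit theorem, the monotonicity of the stopping region in $r$ and a lemma on limits of excessive functions. For its uniqueness and position they refer to the proof of \cite[Proposition 6]{MSdrift}.

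We prove their result, Theorem \ref{main} below, without these tools, by writing down the value function for each $r$. Every boundary point is obtained as a maximum point of the ratio of the reward to a positive harmonic function. A short observation about such points, Lemma \ref{contact}, then gives three things at once: the inequality needed for verification, the uniqueness of the bubble, and the fact that the bubble contains the origin. The same lemma shows that no bubble occurs when $\sigma_2^2\le2\sigma_1^2$. One assertion in \cite[Theorem 2(c)]{MS} needs a correction: the threshold is the largest root of the smooth fit equation, but not always its only root.

The use of these ratios, including the device of choosing the harmonic function so that the maxima on two sides of a point agree, is due to Beibel and Lerche \cite{BL97,BL01}; see also Christensen and Irle \cite{CI}. Maximum points of such a ratio are used in \cite{AS} to separate the one-boundary and three-boundary regimes for skew Brownian motion. The Wronskian identity \eqref{dG} appears, for the fundamental solutions, in \cite{Salminen,MSdrift,MS}. Our contribution is the way these ingredients are combined.

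\section{Driftless diffusions and optimal stopping}

Let $\sigma\colon\R\to(0,\infty)$ be a Borel function, bounded and bounded away from zero, and let $X$ be the diffusion solving
$$
dX_t=\sigma(X_t)\,dW_t,
$$
where $W$ is a standard Brownian motion. We write $\E_x$ for the expectation when $X_0=x$. For a continuous reward $g\ge0$ and $r>0$, the value function and the continuation region are
$$
V_r(x):=\sup_\tau\E_x\big[\e^{-r\tau}g(X_\tau)\big],\qquad \Cr:=\{x\colon V_r(x)>g(x)\}.
$$
The supremum runs over the stopping times of the augmented natural filtration of $X$. As in \cite{MS}, the payoff on $\{\tau=\infty\}$ is $\limsup_{t\to\infty}\e^{-rt}g(X_t)$.

Put $Lv:=\frac12\sigma^2v''-rv$. We use It\^o's formula in the following form (see \cite[Chapter VI, Theorem 1.5 and Corollary 1.6]{RY}). If $v\in C^1(\R)$ and $v'$ is locally Lipschitz, then
$$
\e^{-rt}v(X_t)-\int_0^t\e^{-ru}Lv(X_u)\,du
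$$
is a continuous local martingale, and the integral does not depend on the values of $Lv$ on a Lebesgue null set. This gives the standard verification result.

\begin{proposition}\label{verify}
Let $v\ge g$ be a $C^1$ function with locally Lipschitz derivative, and let $U:=\{v>g\}$. Suppose that $Lv\le0$ a.e.\ on $\R$, that $Lv=0$ a.e.\ on $U$, and that $v$ is bounded on $U$. Then $V_r=v$, $\Cr=U$, and $H:=\inf\{t\ge0\colon X_t\notin U\}$ is optimal.
\end{proposition}

\begin{proof}
The process $Y_t:=\e^{-rt}v(X_t)$ is a non-negative local supermartingale. It is therefore a supermartingale with an a.s.\ limit $Y_\infty$, and for every stopping time $\tau$
$$
\E_x\big[\e^{-r\tau}g(X_\tau)\big]\le\E_x[Y_\tau]\le v(x).
$$
For $\tau=H$ the second inequality is an equality, since $(Y_{t\wedge H})_{t\ge0}$ is a bounded local martingale. So is the first: $v(X_H)=g(X_H)$ on $\{H<\infty\}$, and $Y_\infty=0$ on $\{H=\infty\}$.
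\end{proof}

\section{Oscillating Brownian motion}

From now on $X$ is the OBM with parameters $\sigma_1,\sigma_2>0$, that is, $\sigma(x)=\sigma_1$ for $x<0$ and $\sigma(x)=\sigma_2$ for $x\ge0$. Let $\lambda_i:=\sqrt{2r}/\sigma_i$, and for $s\in[0,1]$ define
\begin{equation}\label{h}
h_s(x):=
\begin{cases}
\cosh(\lambda_1x)+s\sinh(\lambda_1x),&x\le0,\\[2pt]
\cosh(\lambda_2x)+s\,(\sigma_2/\sigma_1)\sinh(\lambda_2x),&x\ge0.
\end{cases}
\end{equation}
Both branches have value $1$ and slope $s\lambda_1$ at the origin. Thus $h_s$ is a positive $C^1$ function with locally Lipschitz derivative, and $Lh_s=0$ off the origin. The function $\psi_r:=h_1$ is the increasing fundamental solution, and $\psi_r(x)=\e^{\lambda_1x}$ for $x\le0$. On that half-line $h_s'(x)=\lambda_1h_s(x)-\lambda_1(1-s)\e^{-\lambda_1x}$, so
\begin{equation}\label{slope}
\frac{h_s'(x)}{h_s(x)}\le\lambda_1\quad\text{for }x\le0,\quad\text{with equality if and only if }s=1.
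\end{equation}

\section{Optimal stopping of OBM with quadratic reward}

Let $g(x):=((1+x)^+)^2$. The ratio $g/h_s$ vanishes on $(-\infty,-1]$ and equals $1$ at the origin. By \eqref{h} it tends to $0$ at $+\infty$, uniformly for $s\in[0,1]$ and $r$ bounded away from $0$. Hence the maxima
$$
M_-(r,s):=\max_{x\le0}\frac{g(x)}{h_s(x)},\qquad
M_+(r,s):=\max_{x\ge0}\frac{g(x)}{h_s(x)}
$$
are attained and, locally in $r$, may be taken over fixed compact intervals. In particular,
$$
D(r,s):=M_+(r,s)-M_-(r,s)
$$
is continuous on $(0,\infty)\times[0,1]$. A \emph{maximum point} of $g/h_s$ will always mean a point where its maximum $M$ over the whole line is attained. Such points lie in $(-1,\infty)$. They are the points where the majorant $Mh_s$ of $g$ touches $g$, and there the two functions have the same derivative.

For $x>-1$ put
$$
q(x):=-Lg(x)=r(1+x)^2-\sigma(x)^2,\qquad G_s(x):=h_s'(x)g(x)-h_s(x)g'(x).
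$$
The function $q$ is continuous and strictly increasing on each of the intervals $(-1,0)$ and $[0,\infty)$. The function $G_s$ is continuous, and
\begin{equation}\label{dG}
\Big(\frac g{h_s}\Big)'=-\frac{G_s}{h_s^2},\qquad\text{and, off the origin,}\qquad G_s'=\frac{2h_s}{\sigma^2}\,q.
\end{equation}
The zeros of $G_1$ are the solutions of the smooth fit equation
\begin{equation}\label{fit}
\psi_r'(x)(1+x)-2\psi_r(x)=0,\qquad x\ge-1.
\end{equation}
On $(-1,0]$ we have explicitly
\begin{equation}\label{left}
G_1(x)=\lambda_1\e^{\lambda_1x}(1+x)(x-c_-),\qquad\text{where}\quad c_-:=\frac{2\sigma_1}{\sqrt{2r}}-1.
\end{equation}
Note that $c_-$ has the sign of $2\sigma_1^2-r$.

\begin{lemma}\label{contact}
Let $J$ be $(-1,0)$ or $[0,\infty)$, and let $c\in J$ be a maximum point of $g/h_s$. Then $G_s(c)=0$, $q(c)\ge0$, and both $q$ and $G_s$ are strictly positive on $J\cap(c,\infty)$. Consequently, $J$ contains no other maximum point, and $c\ne0$ if $r<\sigma_2^2$.
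\end{lemma}

\begin{proof}
By \eqref{dG}, $G_s(c)=0$. If $q(c)<0$, then by \eqref{dG} the function $G_s$ is negative immediately to the right of $c$. So $g/h_s$ increases there, which is impossible. Hence $q(c)\ge0$. It follows that $q>0$ on $J\cap(c,\infty)$, and then $G_s>0$ there by \eqref{dG}. The last two claims hold because $G_s$ vanishes at every maximum point and $q(0)=r-\sigma_2^2$.
\end{proof}

Let $c_1=c_1(r)$ be the smallest maximum point of $g/\psi_r$, and let $K:=g(c_1)/\psi_r(c_1)$. On $(-\infty,c_1)$ the function $K\psi_r$ is bounded and strictly larger than $g$. The next two propositions together solve the problem for all $\sigma_1,\sigma_2,r>0$.

\begin{proposition}\label{one}
If $c_1\ge0$ or $r\ge\sigma_2^2$, then $\Cr=(-\infty,c_1)$, and $V_r=K\psi_r$ on this set.
\end{proposition}

\begin{proof}
We have $q\ge0$ on $[c_1,\infty)$. Indeed, if $c_1\ge0$ this is Lemma \ref{contact}. If $c_1<0$, the lemma covers $[c_1,0)$, while $q\ge r-\sigma_2^2\ge0$ on $[0,\infty)$. So Proposition \ref{verify} applies to the $C^1$ function equal to $K\psi_r$ on $(-\infty,c_1)$ and to $g$ on $[c_1,\infty)$.
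\end{proof}

\begin{proposition}\label{two}
If $c_1<0$ and $r<\sigma_2^2$, then
$$
\Cr=(-\infty,c_1)\cup(c_2,c_3),\qquad\text{where}\quad c_1=c_-\le c_2<0<c_3 .
$$
Moreover, $c_1=c_2$ if and only if $D(r,1)=0$.
\end{proposition}

\begin{proof}
Since $c_1<0$, we have $D(r,1)\le0$, and $c_1=c_-$ by \eqref{left}. Since $g\le1\le h_0$ on $(-\infty,0]$, we have $M_-(r,0)=1$, and so $D(r,0)\ge0$. Let $s$ be the largest zero of $D(r,\cdot)$ in $[0,1]$, and put $M:=M_-(r,s)=M_+(r,s)$. Then $g/h_s$ has maximum points $c_2\le0$ and $c_3\ge0$. By Lemma \ref{contact}, neither is $0$ and there are no others, so $Mh_s>g$ on $(c_2,c_3)$. From $G_s(c_2)=0$ and \eqref{slope},
$$
\frac2{1+c_2}=\frac{h_s'(c_2)}{h_s(c_2)}\le\lambda_1=\frac2{1+c_1}.
$$
Thus $c_1\le c_2$, with equality exactly when $s=1$, that is, when $D(r,1)=0$. Define
\begin{equation}\label{value}
v:=
\begin{cases}
K\psi_r&\text{on }(-\infty,c_1),\\
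Mh_s&\text{on }(c_2,c_3),\\
g&\text{on }[c_1,c_2]\cup[c_3,\infty).
\end{cases}
\end{equation}
The pieces are joined at points of tangency with $g$, so $v$ is $C^1$. Lemma \ref{contact}, applied at $c_1$ and at $c_3$, gives $Lg=-q\le0$ on $[c_1,c_2]\cup[c_3,\infty)$. By Proposition \ref{verify}, $V_r=v$ and $\Cr$ is as stated.
\end{proof}

To obtain the main theorem it remains to decide which proposition applies to a given $r$.

\begin{theorem}\label{main}
Let $0<2\sigma_1^2<\sigma_2^2$. There is $r_0\in(2\sigma_1^2,\sigma_2^2)$ such that the following hold.
\begin{description}
\item[\rm(a)] For $r_0\le r<\sigma_2^2$,
$$
\Cr=(-\infty,c_1)\cup(c_2,c_3),\qquad -1<c_1=c_-\le c_2<0<c_3,
$$
and $c_1=c_2$ if and only if $r=r_0$.
\item[\rm(b)] For $r\ge\sigma_2^2$, $\Cr=(-\infty,c_-)$, and $c_-=2\sigma_1/\sqrt{2r}-1<0$ is the only solution of \eqref{fit}.
\item[\rm(c)] For $0<r<r_0$, $\Cr=(-\infty,c_+)$, where $c_+>0$ is the largest solution of \eqref{fit}. It is the only solution if and only if $r<2\sigma_1^2$.
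\end{description}
\end{theorem}

\begin{proof}
We start with (b). Let $r\ge\sigma_2^2$, so that $c_-<0$. By \eqref{left}, $c_-$ is the only zero of $G_1$ in $(-1,0]$, and $G_1(0)>0$. As $q>0$ on $(0,\infty)$, \eqref{dG} shows that $G_1$ stays positive there. So $c_-$ is the only solution of \eqref{fit}, and hence the only maximum point of $g/\psi_r$. Proposition \ref{two} gives (b), and we also see that $D(r,1)<0$.

Next we find $r_0$. For $r<\sigma_2^2$ the origin is not a maximum point, so
\begin{equation}\label{sign}
c_1<0\ \text{ if }D(r,1)\le0,\qquad c_1>0\ \text{ if }D(r,1)>0.
\end{equation}
If $r\le2\sigma_1^2$, then $G_1$ has no zero in $(-1,0)$ by \eqref{left}. This excludes $c_1<0$, so $D(r,1)>0$. If $r\ge2\sigma_1^2$, then by \eqref{dG} and \eqref{left} the maximum $M_-(r,1)$ is attained at $c_-$, and therefore
\begin{equation}\label{D}
D(r,1)=\max_{x\ge0}\frac{(1+x)^2}{\cosh(\lambda_2x)+(\sigma_2/\sigma_1)\sinh(\lambda_2x)}-\frac{4\,\e^{\lambda_1-2}}{\lambda_1^2}.
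\end{equation}
The maximum is non-increasing in $r$. The subtracted term is strictly increasing, because $\lambda_1\ge2$. So $D(\cdot,1)$ is continuous and strictly decreasing on $[2\sigma_1^2,\infty)$, positive on $(0,2\sigma_1^2]$ and negative at $\sigma_2^2$. It thus has a unique zero $r_0\in(2\sigma_1^2,\sigma_2^2)$, and $D(r,1)$ has the sign of $r_0-r$.

Now (a) follows from \eqref{sign} and Proposition \ref{two}.

Finally let $r<r_0$. By \eqref{sign} and Proposition \ref{one}, $\Cr=(-\infty,c_+)$ with $c_+:=c_1>0$. By Lemma \ref{contact}, $c_+$ is the largest zero of $G_1$. If $r\ge2\sigma_1^2$, then $c_-\le0$ is another zero. If $r<2\sigma_1^2$, then $G_1<0$ on $(-1,0]$ by \eqref{left}. On $[0,\infty)$ it first decreases and then strictly increases, by \eqref{dG}, so it has only one zero. This proves (c).
\end{proof}

\begin{remark}
In \cite[Theorem 2(c)]{MS} the point $c_+$ is called the unique solution of \eqref{fit} for every $r<r_0$. By part (c) above, ``unique'' has to be read as ``largest'' when $2\sigma_1^2\le r<r_0$; the proof in \cite{MS} does select the larger root at $r=2\sigma_1^2$. All other assertions of that theorem are contained in Theorem \ref{main}. In addition, the proof shows that $c_2<0$ throughout (a) and that $c_1<c_2$ for $r>r_0$. It identifies $r_0$ as the unique zero of \eqref{D} in $[2\sigma_1^2,\infty)$, and the value function in case (a) as \eqref{value}.
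\end{remark}

We close with the remaining volatilities, treated in \cite[Propositions 4 and 6]{MS}. Together with Theorem \ref{main}, the next result shows that $\Cr$ is disconnected for some $r>0$ if and only if $2\sigma_1^2<\sigma_2^2$.

\begin{proposition}
If $\sigma_2^2\le2\sigma_1^2$, then $\Cr=(-\infty,c_1)$ for every $r>0$.
\end{proposition}

\begin{proof}
If $c_1<0$, then $c_1=c_-$ by \eqref{left}, and so $r>2\sigma_1^2\ge\sigma_2^2$. Hence Proposition \ref{one} always applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} Alvarez E., L. H. R. and Salminen, P.: Timing in the presence of directional predictability: optimal stopping of skew Brownian motion. \emph{Math. Methods Oper. Res.} 86, 377--400, 2017.

\bibitem{BL97} Beibel, M. and Lerche, H. R.: A new look at optimal stopping problems related to mathematical finance. \emph{Statist. Sinica} 7, 93--108, 1997.

\bibitem{BL01} Beibel, M. and Lerche, H. R.: Optimal stopping of regular diffusions under random discounting. \emph{Theory Probab. Appl.} 45, 547--557, 2001.

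\bibitem{CI} Christensen, S. and Irle, A.: A harmonic function technique for the optimal stopping of diffusions. \emph{Stochastics} 83, 347--363, 2011.

\bibitem{CM14} Crocce, F. and Mordecki, E.: Explicit solutions in one-sided optimal stopping problems for one-dimensional diffusions. \emph{Stochastics} 86, 491--509, 2014.

\bibitem{CM19} Crocce, F. and Mordecki, E.: An algorithm to solve optimal stopping problems for one-dimensional diffusions. arXiv:1909.10257, 2019.

\bibitem{DK} Dayanik, S. and Karatzas, I.: On the optimal stopping problem for one-dimensional diffusions. \emph{Stochastic Process. Appl.} 107, 173--212, 2003.

\bibitem{KW} Keilson, J. and Wellner, J. A.: Oscillating Brownian motion. \emph{J. Appl. Probab.} 15, 300--310, 1978.

\bibitem{LZ} Lamberton, D. and Zervos, M.: On the optimal stopping of a one-dimensional diffusion. \emph{Electron. J. Probab.} 18, no.~34, 1--49, 2013.

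\bibitem{MSdrift} Mordecki, E. and Salminen, P.: Optimal stopping of Brownian motion with broken drift. \emph{High Frequency} 2(2), 2019; arXiv:1811.05738.

\bibitem{MS} Mordecki, E. and Salminen, P.: Optimal stopping of oscillating Brownian motion. \emph{Electron. Commun. Probab.} 24, 1--12, 2019; arXiv:1903.01457.

\bibitem{RY} Revuz, D. and Yor, M.: \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, Berlin, 1999.

\bibitem{Salminen} Salminen, P.: Optimal stopping of one-dimensional diffusions. \emph{Math. Nachr.} 124, 85--101, 1985.

\bibitem{ST} Salminen, P. and Ta, B. Q.: Differentiability of excessive functions of one-dimensional diffusions and the principle of smooth fit. \emph{Banach Center Publ.} 104, 181--199, 2015.

\end{thebibliography}
\end{document}
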